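# Certificate-Free Exact Tensor Recovery with a Fixed Column-Orthogonal Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank tensors can often be restored from missing or corrupted entries by minimizing a tensor nuclear norm. Peng, Wang, Cao and Xu stated exact recovery theorems for completion and robust PCA under the norm induced by a column-orthogonal transform. Theorems of this kind are normally proved by constructing a dual certificate, which is laborious even for matrices. We give one short argument for both models that needs no certificate. It compares the entrywise $\ell_1$ norm of a perturbation with its restriction to a random set. For incoherent $n\times n\times n_3$ tensors and a fixed transform, we obtain the stated guarantees whenever $\log n_3=O(\log^2 n)$, and versions with the single logarithm $\log(nn_3)$ for every $n_3$. Counterexamples show that the original statements become false if the restriction on $n_3$ is dropped or the transform is optimized along with the tensor.

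## 1 Introduction

Videos, spectral images and other multiway data are often incomplete or grossly corrupted. Restoring them from a low-rank prior leads to *tensor completion* (TC) and *tensor robust principal component analysis* (TRPCA). A popular regularizer applies a transform along the third mode and sums the nuclear norms of the resulting slices. Recovery theorems are known for the Fourier transform [Zhang and Aeron, 2016; Lu *et al.*, 2019], for unitary transforms [Song *et al.*, 2020; Lu, 2021] and for injective transforms [Ge *et al.*, 2024].

The *adaptive tensor nuclear norm* (ATNN) of [Peng *et al.*, 2025] uses a column-orthogonal matrix $\mathrm D$. Theorems 4 and 5 of that paper concern a $\mu$-incoherent $n\times n\times n_3$ tensor of tubal rank $R$. They assert exact recovery with probability at least $1-c_1(nn_3)^{-c_2}$ when the sampling rate $p$, or the number $m$ of corrupted entries, satisfies

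$$\text{TC: }\ p\ge \frac{c_0\mu R\log^2 n}{n};\qquad \text{TRPCA: }\ R\le\frac{\rho_r n}{\mu\log^2 n},\quad m\le\rho_s n^2n_3. \tag{1}$$

Their proofs are in a supplement that we have not consulted. Any proof must cover matrices ($n_3=1$), so we compare with the simplest arguments we know for that case. For completion this is the golfing scheme [Gross, 2011; Recht, 2011], still the textbook route [Bandeira *et al.*, 2026]. Golfing also underlies the robust PCA proofs of [Candès *et al.*, 2011; Li, 2013]. More elaborate certificates reduce the second logarithm in matrix completion [Ding and Chen, 2020] or remove it [Hariri, 2026; Yan *et al.*, 2026]. These last three works do not need the entrywise bound on $\mathrm{UV}^T$ that both [Peng *et al.*, 2025] and we assume. Table 1 gives a summary.

| Proof | Model | Certificate | Logarithmic factor | Entrywise bound? |
|---|---|---|---|---|
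| [Recht, 2011] | completion | golfing | $\log^2n$ | needed |
| [Candès *et al.*, 2011] | robust PCA | golfing and Neumann series | $\log^2n$ | needed |
| [Hariri, 2026] | completion | finite Neumann sum | $\log n$ | not needed |
| [Yan *et al.*, 2026] | completion | U-statistics | $\log n$ | not needed |
| Ours | both | none | $\log n$ | needed |

Table 1: Exact recovery proofs in the matrix case.

The golfing proofs have to carry out several separate tasks:

1) They show that sampling is nearly an isometry on a tangent space;
2) They split the sample into batches and track an iteration in several norms;
3) For robust PCA, they also randomize the signs of the corruption and control their effect on the certificate.

Our argument needs none of these. It makes three contributions:

**One Short Proof for Both Models:** A single inequality for sampled $\ell_1$ norms gives TC in one direction and TRPCA in the other. Beyond elementary probability and linear algebra, we quote only the Golden–Thompson inequality and the standard net of the sphere.

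**Stronger Guarantees:** For fixed $\mathrm D$ and incoherent tensors, we obtain (1) whenever $\log n_3=O(\log^2n)$, and we save a logarithm when $n_3$ is polynomial in $n$. The corrupted values may be chosen adversarially after their random locations are known.

**Necessary Restrictions:** The statements with (1) are false for unrestricted $n_3$. They are also false if $\mathrm D$ is an optimization variable, as it is in the algorithm of [Peng *et al.*, 2025].

Our tools are classical. Symmetrization and contraction are treated in [Ledoux and Talagrand, 1991]. The closest idea is their use, together with an orthogonal projection, to sample the $\ell_1$ norm on a subspace [Talagrand, 1990; Cohen and Peng, 2015]. In noisy matrix completion they are applied to squared errors and give approximate recovery [Negahban and Wainwright, 2012]. What we add is to extend the $\ell_1$ argument off the tangent space, at a price that the growth of the nuclear norm pays for.

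Section 2 fixes notation. Section 3 presents the models and the key inequality, and Section 4 states the guarantees. Section 5 gives the counterexamples, and Section 6 concludes. The complete recovery proof is in the supplementary material that follows.

## 2 Notations and Preliminaries

Tensors lie in $\mathbb R^{n\times n\times n_3}$, and their $N=n^2n_3$ positions are written $a=(i,j,l)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The operator $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. We write $\Omega\sim\mathrm{Ber}(q)$ if positions belong to $\Omega$ independently with probability $q$.

Fix $\mathrm D\in\mathbb R^{n_3\times r_3}$ with $\mathrm D^T\mathrm D=\mathrm I$. It may depend on the target tensor, but not on $\Omega$.

**Definition 1** (transformed slices and norms)**.** *For a tensor $\mathcal X$ and $1\le k\le r_3$, put*

$$\overline{\mathcal X}_k=\sum_l \mathrm D_{lk}\,\mathcal X(:,:,l),\qquad \|\mathcal X\|_\circledast=\sum_k\|\overline{\mathcal X}_k\|_*,\qquad \|\mathcal X\|=\max_k\|\overline{\mathcal X}_k\|,$$

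*where the matrix norms are the nuclear and spectral norms.*

Let $\mathbb S=\{\mathcal B\times_3\mathrm D:\mathcal B\in\mathbb R^{n\times n\times r_3}\}$ be the space of tensors whose tubes lie in the range of $\mathrm D$. A member of $\mathbb S$ is determined by its transformed slices. For $\mathcal H\in\mathbb S$ and any $\mathcal X$,

$$\langle\mathcal X,\mathcal H\rangle=\sum_k\langle\overline{\mathcal X}_k,\overline{\mathcal H}_k\rangle\le\|\mathcal X\|\,\|\mathcal H\|_\circledast. \tag{2}$$

The target $\mathcal T_0\in\mathbb S$ has tubal rank $R\ge1$, the largest rank of a transformed slice. Its skinny t-SVD writes these slices as $\mathrm U_k\mathrm S_k\mathrm V_k^T$. Here $\mathrm U_k,\mathrm V_k\in\mathbb R^{n\times R}$ have orthonormal columns, and $\mathrm S_k$ is nonnegative and diagonal.

**Definition 2** (sign tensor and projections)**.** *The tensors $\mathcal W$, $\mathcal P_\perp\mathcal X$ and $\mathcal P_T\mathcal X$ are the members of $\mathbb S$ with respective transformed slices*

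$$\mathrm U_k\mathrm V_k^T,\qquad (\mathrm I-\mathrm U_k\mathrm U_k^T)\overline{\mathcal X}_k(\mathrm I-\mathrm V_k\mathrm V_k^T),\qquad \overline{\mathcal X}_k-\overline{(\mathcal P_\perp\mathcal X)}_k .$$

Both $\mathcal P_T$ and $\mathcal P_\perp$ are orthogonal projections of $\mathbb R^{n\times n\times n_3}$, and their sum is the identity on $\mathbb S$.

We quote two standard facts.

**Fact 1** [Golden, 1965; Thompson, 1965]**.** *Real symmetric matrices satisfy $\operatorname{tr}e^{\mathrm A+\mathrm B}\le\operatorname{tr}(e^{\mathrm A}e^{\mathrm B})$.*

**Fact 2** [Vershynin, 2018, Sections 4.2 and 4.4]**.** *There is a set $\mathcal N$ of at most $9^n$ unit vectors such that $\|\mathrm A\|\le2\max_{x,y\in\mathcal N}x^T\mathrm Ay$ for every $\mathrm A\in\mathbb R^{n\times n}$.*

## 3 Tensor Recovery via Sampled $\ell_1$ Norms

### 3.1 Recovery Models

With $\mathrm D$ fixed, the ATNN models for TC and TRPCA are

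$$\min_{\mathcal T\in\mathbb S}\|\mathcal T\|_\circledast\quad s.t.\quad\mathcal P_\Omega\mathcal T=\mathcal P_\Omega\mathcal T_0, \tag{3}$$

and

$$\min_{\mathcal T\in\mathbb S,\ \mathcal E}\|\mathcal T\|_\circledast+\lambda\|\mathcal E\|_1\quad s.t.\quad\mathcal T+\mathcal E=\mathcal T_0+\mathcal E_0. \tag{4}$$

### 3.2 Proof Motivation

We start from the usual subgradient inequality, with its linear term bounded entrywise.

**Lemma 1.** *For every $\mathcal H\in\mathbb S$,*

$$\|\mathcal T_0+\mathcal H\|_\circledast-\|\mathcal T_0\|_\circledast\ge\|\mathcal P_\perp\mathcal H\|_\circledast-\|\mathcal W\|_\infty\|\mathcal H\|_1 .$$

Thus a perturbation can only be harmful if $\|\mathcal P_\perp\mathcal H\|_\circledast$ is small relative to $\|\mathcal H\|_1$. We will show that a random set receives roughly its fair share of the $\ell_1$ mass of every such perturbation. The perturbation then cannot vanish on the observed entries, as it must to defeat (3). Nor can it concentrate on the corrupted entries, as it must to defeat (4).

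### 3.3 The Sampling Inequality

Let $\Omega\sim\mathrm{Ber}(q)$ have indicators $\delta_a$, let $\delta'$ be an independent copy of $\delta$, and put $\mathcal G_a=\delta_a-\delta'_a$. The entries of $\mathcal G$ are independent and symmetric.

**Lemma 2.** *Fix $s,t,\theta>0$ and $\sigma\in\{-1,1\}$. Outside an event of probability at most*

$$e^{-\theta}\left(\mathbb Ee^{s\|\mathcal P_T\mathcal G\|_\infty}+\mathbb Ee^{t\|\mathcal G\|}\right),$$

*all $\mathcal H\in\mathbb S$ simultaneously satisfy*

$$\sigma\big(\|\mathcal P_\Omega\mathcal H\|_1-q\|\mathcal H\|_1\big)\le\frac\theta s\|\mathcal H\|_1+\frac\theta t\|\mathcal P_\perp\mathcal H\|_\circledast. \tag{5}$$

Both recovery problems are thereby reduced to two norms of the single random tensor $\mathcal G$.

## 4 Theoretical Guarantees

### 4.1 Tensor Incoherence Condition

**Definition 3** (incoherence)**.** *Put $\nu=\mu R/n$. The tensor $\mathcal T_0$ is $\mu$-incoherent if, for all $i,j,l$,*

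$$\sum_k\mathrm D_{lk}^2\|\mathrm U_k^Te_i\|_2^2\le\nu,\qquad\sum_k\mathrm D_{lk}^2\|\mathrm V_k^Te_j\|_2^2\le\nu,\qquad\|\mathcal W\|_\infty\le\sqrt{\nu/n}. \tag{6}$$

Conditions indexed by $l$ in this way also appear in [Lu, 2021; Ge *et al.*, 2024]. They relate to Definition 7 of [Peng *et al.*, 2025] as follows.

That definition borrows its column basis from the Fourier setting of [Lu *et al.*, 2019], where every transformed slice of the $i$-th basis tensor equals $e_i$. With this basis its first two conditions are ours without the weights $\mathrm D_{lk}^2\le1$, so they imply ours. One could instead place a single unit entry in the first frontal slice. That gives only the case $l=1$ of (6), which is insufficient (Section 5.3).

Its third condition is printed with $\|\mathcal W\|_F$, which also implies ours. Since $\|\mathcal W\|_F^2\ge R$, the printed version forces $\mu\ge n^2$ and makes (1) vacuous for large $n$. We therefore use the weaker and customary entrywise bound.

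Incoherence supplies the estimates required by Lemma 2.

**Lemma 3.** *There is a numerical constant $q_0\in(0,1/16]$ such that, under (6):*

*a) $\mathbb Ee^{s\|\mathcal P_T\mathcal G\|_\infty}\le2Ne^{4q\nu s^2}$ for $0<s\le1/(2\nu)$.*

*b) $\mathbb Ee^{t\|\mathcal G\|}\le2Ne^{2qnt^2}$ for $0<t\le1/\sqrt{\nu n}$.*

*c) $\mathbb Ee^{t\|\mathcal G\|}\le Ne^{t\sqrt n/4}$ for $0<t\le\sqrt n$, provided that $q\le q_0$.*

### 4.2 Main Results

**Theorem 1** (TC Theorem)**.** *Let $\mathrm D$ be fixed, let $\mathcal T_0\in\mathbb S$ satisfy (6), and let $\Omega\sim\mathrm{Ber}(p)$ with $0<p\le1$. Then $\mathcal T_0$ is the unique solution of (3) with probability at least*

$$1-4n^2n_3\exp\left(-\frac{pn}{128\,\mu R}\right).$$

**Theorem 2** (TRPCA Theorem)**.** *Let $\mathrm D$ be fixed, let $\mathcal T_0\in\mathbb S$ satisfy (6), and put $\lambda=1/\sqrt n$ and $\rho_s=q_0/2$. Let $\Omega_0$ be uniform among the sets of $m\le\rho_sn^2n_3$ positions. With probability at least*

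$$1-6n^2n_3\exp\left(-\frac{n}{16\max\{\mu R,1\}}\right),$$

*the pair $(\mathcal T_0,\mathcal E_0)$ is the unique solution of (4) for every $\mathcal E_0$ supported in $\Omega_0$.*

Part b) below is Theorems 4 and 5 of [Peng *et al.*, 2025] for a fixed transform. Its restriction on $n_3$ is necessary by Section 5.1.

**Corollary 1.** *In the settings of Theorems 1 and 2, the following hold.*

*a) For any $n\ge2$ and $n_3\ge1$, recovery is exact with probability at least $1-6/(nn_3)$ if, respectively,*

$$p\ge\frac{384\,\mu R\log(nn_3)}{n}\qquad\text{or}\qquad\max\{\mu R,1\}\le\frac{n}{48\log(nn_3)}.$$

*b) If $\log n_3\le A\log^2n$, then (1) implies exact recovery with probability at least $1-c_1(nn_3)^{-1}$, where $c_0,c_1,\rho_r>0$ depend only on $A$. In particular, they are universal for $n_3\le n^{\log n}$.*

## 5 Counterexamples

These examples explain the hypotheses and play no part in the proof. Throughout, $n$ is large, $p=1/2$, $\lambda=1/\sqrt n$ and $m=\lfloor\rho_sN\rfloor$. The positive constants in (1) are arbitrary, with $\rho_s<1$. The first two examples satisfy (6) even without the weights $\mathrm D_{lk}^2$.

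### 5.1 A Very Long Third Mode

We adapt the missed-row argument of [Candès and Tao, 2010]. Take $r_3=1$ and $\mathrm D=e_1$, and let the first frontal slice of $\mathcal T_0$ be $uv^T$. Here $u$ is the normalized indicator of $h$ coordinates and $v$ is that of all $n$ coordinates. Then (6) holds with $\nu=1/h$, and (1) holds for $h=\lceil\max\{2c_0,1/\rho_r\}\log^2n\rceil$.

Erasing the $h$ nonzero entries of the first column lowers $\|\mathcal T_0\|_\circledast$. So TC fails if all of them are unobserved, which has probability $2^{-h}$. If $\mathcal E_0$ equals $-1/\sqrt{hn}$ on $\Omega_0$, then TRPCA fails if all of them are corrupted, since the erasure lowers both terms of (4). This has probability at least $(\rho_s/2)^h$. Neither bound depends on $n_3$. A failure probability of at most $c_1(nn_3)^{-c_2}$ therefore forces $\log n_3=O(\log^2n)$.

### 5.2 A Jointly Optimized Transform

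Let $n_3=r_3=2$, let $n=4h$ with $h$ even, and put $\varepsilon=h^{-1/2}$. Split the coordinates into four consecutive blocks of size $h$, with normalized indicators $v_0,\dots,v_3$. Put $z_0=(e_1-e_2)/\sqrt2$. For $b=1,2,3$, obtain $z_b$ from $v_b$ by negating half of its nonzero entries. Define

$$\mathrm M(\vartheta)=\sum_{b=0}^3\Big[\cos\big(\vartheta-\tfrac{b\pi}4\big)v_b+\varepsilon\sin\big(\vartheta-\tfrac{b\pi}4\big)z_b\Big]v_b^T,$$

and let $\mathcal T_0$ have frontal slices $\mathrm M(0)$ and $\mathrm M(\pi/2)$.

Any orthogonal $\mathrm D$ gives transformed slices $\mathrm M(\vartheta)$ and $\pm\mathrm M(\vartheta+\pi/2)$ for some $\vartheta$. Summing the norms of their rank-one diagonal blocks gives $\|\mathcal T_0\|_\circledast=2g(x)+2g(1-x)$, where

$$x=\sin^22\vartheta,\qquad g(x)=\Big(1+\varepsilon^2+\sqrt{4\varepsilon^2+(1-\varepsilon^2)^2x}\Big)^{1/2}.$$

Since $g$ is concave, both $\vartheta=0$ and $\vartheta=\pi/4$ are optimal transforms for $\mathcal T_0$. At $\vartheta=\pi/4$, each singular vector can be taken on one block, with entries of size at most $2/\sqrt h$. Hence (6) holds with $R=4$ and $\mu=32$, and so does (1).

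Now let the models choose $\mathrm D$. At $\vartheta=0$, the second slice contains the block $\varepsilon z_0v_0^T$. With probability $1-(3/4)^h$, some column of this block has both nonzero entries unobserved, and erasing them lowers the TC objective. In TRPCA, moving the block into $\mathcal E$ saves $\varepsilon$ and costs at most $\lambda\varepsilon\sqrt{2h}=\varepsilon/\sqrt2$. Thus TC fails with high probability and TRPCA always fails, although $\mathcal T_0$ is incoherent under an optimal transform.

### 5.3 Incoherence in One Frontal Slice Only

Let $n_3=n+2$ and $\varepsilon=1/n$. Let $f\in\mathbb R^{n_3}$ and $v\in\mathbb R^n$ be the normalized indicators of $\{3,\dots,n+2\}$ and $\{2,\dots,n\}$. Take $\mathrm D=[e_2+f,\ e_2-f]/\sqrt2$ and the transformed slices $e_1(\varepsilon e_1\pm\sqrt{1-\varepsilon^2}\,v)^T$. The first row of $\mathrm D$ vanishes and $\|\mathcal W\|_\infty\le2/n$, so the case $l=1$ of (6) holds with $R=1$ and $\mu=4$.

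Changing the entry $(1,1,2)$ to $x$ keeps the tensor in $\mathbb S$ and gives it norm $2\sqrt{1-\varepsilon^2+x^2/2}$. At the true value $x=\sqrt2\varepsilon$, the derivative is $\sqrt2/n\in(0,\lambda)$. So TC fails whenever this entry is unobserved, and TRPCA fails whenever it is corrupted.

## 6 Conclusion

For an incoherent tensor and a fixed column-orthogonal transform, exact completion and exact robust PCA follow from the two directions of one $\ell_1$ sampling inequality. The argument needs no certificate, no sample splitting and no randomization of the corruption. A guarantee for a transform learned jointly with the tensor would need assumptions beyond incoherence.

## Supplementary Material

### A.1 Proof of Lemma 1

Let $\mathrm F_k$ be the product of the left and transposed right factors in a compact SVD of $\overline{(\mathcal P_\perp\mathcal H)}_k$. Then $\mathrm U_k^T\mathrm F_k=0$ and $\mathrm F_k\mathrm V_k=0$, so $\|\mathrm U_k\mathrm V_k^T+\mathrm F_k\|\le1$. Pairing with this matrix gives

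$$\|\mathrm U_k\mathrm S_k\mathrm V_k^T+\overline{\mathcal H}_k\|_*\ge\operatorname{tr}\mathrm S_k+\langle\mathrm U_k\mathrm V_k^T,\overline{\mathcal H}_k\rangle+\|\overline{(\mathcal P_\perp\mathcal H)}_k\|_* .$$

Sum over $k$ and use $\langle\mathcal W,\mathcal H\rangle\ge-\|\mathcal W\|_\infty\|\mathcal H\|_1$. ∎

### A.2 Proof of Lemma 2

All suprema are over the compact set $K=\{\mathcal H\in\mathbb S:\|\mathcal H\|_1/s+\|\mathcal P_\perp\mathcal H\|_\circledast/t\le1\}$. Put $Z=\sup\sum_a\sigma(\delta_a-q)|\mathcal H_a|$. By homogeneity, (5) holds for all $\mathcal H\in\mathbb S$ when $Z\le\theta$. We claim that

$$\mathbb Ee^Z\le\mathbb E\exp\sup\sum_a\mathcal G_a|\mathcal H_a|\le\mathbb E\exp\sup\sum_a\mathcal G_a\mathcal H_a. \tag{7}$$

The first step is Jensen's inequality, because $\sigma(\delta_a-q)=\mathbb E[\sigma\mathcal G_a\mid\delta]$ and $\sigma\mathcal G$ has the law of $\mathcal G$.

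For the second, remove the absolute values one position at a time. At position $a$, condition on $x=|\mathcal G_a|$ and on all other entries. Let $u(\mathcal H)$ be the sum of the other terms, and put $f_\pm=\sup\,(u(\mathcal H)\pm x\mathcal H_a)$. Then

$$\sup\,(u(\mathcal H)+x|\mathcal H_a|)=\max\{f_+,f_-\},\qquad\sup\,(u(\mathcal H)-x|\mathcal H_a|)\le\min\{f_+,f_-\}.$$

Exponentiate and average over the sign of $\mathcal G_a$. This shows that replacing $|\mathcal H_a|$ by $\mathcal H_a$ cannot decrease the expectation, which proves (7).

Finally, for $\mathcal H\in K$, inequality (2) gives

$$\begin{aligned}\langle\mathcal G,\mathcal H\rangle&=\langle\mathcal P_T\mathcal G,\mathcal H\rangle+\langle\mathcal G,\mathcal P_\perp\mathcal H\rangle\\&\le\|\mathcal P_T\mathcal G\|_\infty\|\mathcal H\|_1+\|\mathcal G\|\,\|\mathcal P_\perp\mathcal H\|_\circledast\le\max\{s\|\mathcal P_T\mathcal G\|_\infty,\ t\|\mathcal G\|\}.\end{aligned}$$

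Hence $\mathbb Ee^Z\le\mathbb Ee^{s\|\mathcal P_T\mathcal G\|_\infty}+\mathbb Ee^{t\|\mathcal G\|}$. Apply Markov's inequality. ∎

### A.3 Proof of Lemma 3

The entries of $\mathcal G$ have moment generating function

$$\phi(x)=1+2q(1-q)(\cosh x-1)\le\exp(qx^2\cosh x). \tag{8}$$

In particular, $\phi(x)\le e^{2qx^2}$ for $|x|\le1$. In each part we bound a maximum of exponentials by their sum.

a) Let $(P_{ab})$ be the matrix of $\mathcal P_T$. The unit tensor at $a=(i,j,l)$ has transformed slices $\mathrm D_{lk}e_ie_j^T$, so

$$P_{aa}=\sum_k\mathrm D_{lk}^2\Big[1-(1-\|\mathrm U_k^Te_i\|_2^2)(1-\|\mathrm V_k^Te_j\|_2^2)\Big]\le2\nu .$$

As $\mathcal P_T$ is an orthogonal projection, $\sum_bP_{ab}^2=P_{aa}\le2\nu$ and $|P_{ab}|\le\sqrt{P_{aa}P_{bb}}\le2\nu$. Thus $\mathbb Ee^{\pm s(\mathcal P_T\mathcal G)_a}=\prod_b\phi(sP_{ab})\le e^{4q\nu s^2}$. Sum over $a$ and both signs.

b) We use the trace method of [Ahlswede and Winter, 2002]. Summing the first condition of (6) over $i$ gives $\mathrm D_{lk}^2\le\nu n$, so $|t\mathrm D_{lk}|\le1$.

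Fix $k$. Write $t\overline{\mathcal G}_k$ as a sum of $nn_3$ independent matrices $\mathrm A_{dl}$, where $\mathrm A_{dl}$ has the entries $t\mathrm D_{lk}\mathcal G_{ijl}$ on the cyclic diagonal $j-i\equiv d\pmod n$ and zeros elsewhere. Put

$$\mathrm X_{dl}=\begin{pmatrix}0&\mathrm A_{dl}\\\mathrm A_{dl}^T&0\end{pmatrix}.$$

After a permutation of coordinates, $\mathrm X_{dl}$ is a direct sum of blocks $\left(\begin{smallmatrix}0&x\\x&0\end{smallmatrix}\right)$, whose exponentials are $\left(\begin{smallmatrix}\cosh x&\sinh x\\\sinh x&\cosh x\end{smallmatrix}\right)$. By symmetry, $\mathbb Ee^{\mathrm X_{dl}}=\phi(t\mathrm D_{lk})\mathrm I$. The largest eigenvalue of $\sum\mathrm X_{dl}$ is $t\|\overline{\mathcal G}_k\|$. Removing one summand at a time by Fact 1 and independence, we get

$$\mathbb Ee^{t\|\overline{\mathcal G}_k\|}\le\mathbb E\operatorname{tr}\exp\sum_{d,l}\mathrm X_{dl}\le2n\prod_l\phi(t\mathrm D_{lk})^n\le2ne^{2qnt^2}.$$

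Sum over $k$ and use $nr_3\le N$.

c) Put $\eta=1/1280$ and $q_0=\eta/\cosh(1/\eta)$. Then $\phi(x)\le e^{\eta x^2}$ for all real $x$: use (8) if $|x|\le1/\eta$, and $\phi(x)\le e^{|x|}$ otherwise.

For unit vectors $x,y$, the coefficients in $x^T\overline{\mathcal G}_ky=\sum_{i,j,l}x_iy_j\mathrm D_{lk}\mathcal G_{ijl}$ have squares summing to one. With $t_0=40\sqrt n$, Fact 2 gives

$$\mathbb Ee^{t_0\|\overline{\mathcal G}_k\|}\le81^ne^{4\eta t_0^2}\le e^{10n}=e^{t_0\sqrt n/4}.$$

By Jensen's inequality, $\mathbb Ee^{t\|\overline{\mathcal G}_k\|}\le e^{t\sqrt n/4}$ for $0<t\le t_0$. Sum over $k$. ∎

### A.4 Proof of Theorem 1

Put $w=\sqrt{\nu/n}$, and apply Lemma 2 with

$$q=p,\qquad\sigma=-1,\qquad\theta=\frac p{64\nu},\qquad s=\frac1{32\nu},\qquad t=\frac1{16\sqrt{\nu n}}.$$

The exponents in Lemma 3 a) and b) are $\theta/4$ and $\theta/2$. So, except with probability $4Ne^{-\theta/2}$,

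$$\|\mathcal P_\Omega\mathcal H\|_1\ge\frac p2\|\mathcal H\|_1-\frac p{4w}\|\mathcal P_\perp\mathcal H\|_\circledast\qquad\text{for all }\mathcal H\in\mathbb S.$$

If $\mathcal T_0+\mathcal H$ is feasible, the left side is zero, so $\|\mathcal P_\perp\mathcal H\|_\circledast\ge2w\|\mathcal H\|_1$. By Lemma 1 and (6), the objective increases by at least $w\|\mathcal H\|_1$. This is positive unless $\mathcal H=0$. ∎

### A.5 Proof of Theorem 2

We may assume $\nu\le1/16$, since otherwise the asserted probability is negative. Apply Lemma 2 with

$$q=q_0,\qquad\sigma=1,\qquad\theta=\tfrac18\min\{n,1/\nu\},\qquad s=4\theta,\qquad t=2\theta/\sqrt n.$$

Here $s\le1/(2\nu)$ and $t\le\sqrt n$. The exponent in Lemma 3 a) is at most $8q_0\theta\le\theta/2$, and that in c) equals $\theta/2$. So, except with probability $3Ne^{-\theta/2}$, the set $\Omega\sim\mathrm{Ber}(q_0)$ satisfies

$$\|\mathcal P_\Omega\mathcal H\|_1\le\frac5{16}\|\mathcal H\|_1+\frac{\sqrt n}2\|\mathcal P_\perp\mathcal H\|_\circledast\qquad\text{for all }\mathcal H\in\mathbb S. \tag{9}$$

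We pass to the uniform model in the usual way. With $x=q_0N\ge2m$, Chebyshev's inequality gives $\mathbb P(|\Omega|\le m-1)\le x/(x/2+1)^2\le1/2$. Given $|\Omega|\ge m$, a uniformly chosen $m$-subset of $\Omega$ has the law of $\Omega_0$. Since (9) passes to subsets, it holds for $\Omega_0$ except with probability $6Ne^{-\theta/2}$.

Assume it does. Every feasible pair is $(\mathcal T_0+\mathcal H,\mathcal E_0-\mathcal H)$ with $\mathcal H\in\mathbb S$. For any $\mathcal E_0$ supported in $\Omega_0$, the triangle inequality gives

$$\|\mathcal E_0-\mathcal H\|_1-\|\mathcal E_0\|_1\ge\|\mathcal H\|_1-2\|\mathcal P_{\Omega_0}\mathcal H\|_1.$$

Also $\|\mathcal W\|_\infty\le\lambda\sqrt\nu\le\lambda/4$. By Lemma 1 and (9), the objective increases by at least

$$\|\mathcal P_\perp\mathcal H\|_\circledast+\frac{3\lambda}4\|\mathcal H\|_1-2\lambda\|\mathcal P_{\Omega_0}\mathcal H\|_1\ge\frac\lambda8\|\mathcal H\|_1 .$$

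This is positive unless $\mathcal H=0$. ∎

### A.6 Proof of Corollary 1

In a), both failure probabilities are at most $6n^2n_3(nn_3)^{-3}\le6/(nn_3)$.

For b), take $c_0=384(A+1)$ and $\rho_r=1/(48(A+1))$. For all $n$ beyond a threshold depending on $A$, we have $\log(nn_3)\le(A+1)\log^2n\le n/48$. Then (1) implies the conditions of a). Only finitely many pairs $(n,n_3)$ remain, and for them the claim is trivial once $c_1$ is large enough. ∎
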